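# T-ID Conditions Only the Base Circuit: A Short Proof of Soundness and Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

The T-ID algorithm of Anonymous (2027) compiles causal queries into operations on a probabilistic circuit. Its soundness proof needs weak determinism to survive in the intermediate circuits. We give a simpler proof of soundness and completeness that needs no determinism of any product or conditional. A short graph argument shows that a successful run conditions only marginals of the input circuit, and one identity shows that these conditionings are exact. We also obtain an exact description of the queries T-ID accepts. Two corrections are necessary. The order of multiplication, which the source leaves open, cannot be arbitrary; starting from a largest factor suffices. The source's separate complexity theorem is false as stated, so we give a counterexample and prove a corrected bound.

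## 1 Introduction

Causal identification expresses an interventional distribution through marginals, products and conditionals of the observational one. Probabilistic circuits with a common vtree support the first two operations efficiently. Producing a conditional *as a circuit* takes more structure.

Anonymous (2027), henceforth *the source*, proposes weak marginal determinism as that structure. Its algorithm T-ID follows the ID recursion, keeps a list of determinisms for each intermediate circuit, and admits a conditional when its conditioning set is listed. The main result is that T-ID is sound and complete (its Proposition 33, Theorem 35 and Proposition 36).

The source's proof is the only one we know. It combines a conditioning theorem checked by layer type, composition theorems from earlier work, and a uniqueness lemma for simplified factorizations. It also needs the lists to be truthful. Their update rules, however, were established for ordinary determinism and can fail for the weak version.

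We avoid these ingredients. First, we derive exact conditioning from one identity at a sum node, with no layer types or md-labels. Second, we show that T-ID never admits a conditional of a product, so the truth of a product's list never matters. Soundness and completeness then follow from the classical theory of ID, which the source also assumes. Every fact about circuits is proved here. Third, we show by counterexample that our ordering convention and our change to the exponent cannot simply be dropped.

## 2 Preliminaries

**Notation.** Capitals denote variables or sets of variables, and lowercase letters denote their values. Variables may be discrete or continuous, and identities between densities hold almost everywhere. We write $\phi$ for scope, $p_\alpha$ for the function at a node $\alpha$, and $p_\alpha(q)$ for its marginal on $Q\cap\phi(\alpha)$.

**Definition 1 (Circuits).** Fix a *vtree*, a binary tree whose leaves partition the variables $V$. Each node of a *circuit* sits at a vtree node.

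- A leaf sits at a vtree leaf and holds a non-negative function of the variables there.
- A product at $m$ has one child at each child of $m$.
- A sum at $m$ has children $\beta$ at $m$, with weights $w_\beta>0$.

The size $|\mathcal C|$ counts nodes and edges. In the *base circuit* $\mathcal C_0$, every node is a normalized density and the root computes $p$.

This includes the source's layered circuits. Leaves may ignore variables, so circuits over subsets of $V$ use the same vtree. Arithmetic operations and operations on leaf functions cost one step. Constants in $O(\cdot)$ may depend on the causal graph.

**Definition 2 (Weak determinism; Anonymous, 2027).** A circuit is *weakly $Q$-deterministic* if any two children of a sum node whose scope meets $Q$ have $Q$-marginals that are equal or have disjoint supports. The base circuit comes with a family $\mathcal D_0$ of such sets $Q$, together with the groupings of children by equal marginals.

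**Causal diagrams.** The density $p$ is the observational density of a causal model with acyclic directed mixed graph $G$. As usual for ID, it is positive. A *district* is a connected component under bidirected edges. Fix a topological order. Let $T_v$ be the district of $v$ in the subgraph induced by $v$ and its predecessors, and put
$$\pi(v)=\big(T_v\cup \mathrm{pa}(T_v)\big)\setminus\{v\}.$$
We use three classical results.

- **(F1)** Graphical separation (m-separation, written $\perp$) implies conditional independence (Richardson, 2003).
- **(F2)** $\pi(v)$ separates $v$ from its other predecessors (Tian & Pearl, 2002; Richardson, 2003).
- **(F3)** ID is the recursion of Section 4 with the factors $p(v\mid\text{predecessors})$ and with no merging or checks. It reaches step 5 exactly when the query is not identifiable, and then exhibits a hedge. Otherwise its formula equals $p(y\mid \mathrm{do}(x))$ (Shpitser & Pearl, 2006; Huang & Valtorta, 2006).

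Every set of predecessors that separates $v$ from the rest contains $\pi(v)$. Indeed, each $u\in\pi(v)$ is joined to $v$ by a path whose interior vertices are colliders in $T_v$. If the set omits $u$, the part of this path from $v$ to the first omitted vertex is open. So $\pi(v)$ is the minimal separator that T-ID uses.

### 2.1 Related Work

**Circuit operations.** The marginal and product constructions are standard (Shen et al., 2016; Vergari et al., 2021). Wang & Kwiatkowska (2023) introduced rules for propagating ordinary determinism. Wang et al. (2024) obtained linear-time products through support compatibility. Weak determinism, and conditioning by normalizing weights within groups, are due to the source. Our Proposition 4 streamlines its node-by-node argument and extends it to several marginals at once.

**The shape of the ID recursion.** Lodato et al. (2026) describe the possible sequences of steps. In particular, step 4 occurs at most once, and for identifiable queries step 7 is followed by step 2. We reprove these two facts. What we add is their interaction with the determinism lists.

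**Lower bounds.** Our counterexample to the complexity theorem uses parse-tree counting for monotone matrix multiplication, as in Jerrum & Snir (1982).

## 3 Exact Operations Via Reweighting

Two operations need no determinism.

**Lemma 3 (Marginals and products).** *A marginal of $\mathcal C$ can be built in time $O(|\mathcal C|)$ by changing only its leaves. The product of $\mathcal C$ and $\mathcal C'$ can be built on the same vtree in time $O(|\mathcal C||\mathcal C'|)$.*

The third rests on one observation: wherever a child of a weakly deterministic sum is positive, the marginal of the sum is a constant multiple of the marginal of that child.

**Proposition 4 (Reweighting).** *Let $S\subseteq V$, let $Q_1,\dots,Q_k\in\mathcal D_0$ be subsets of $S$, and let $\varepsilon_i\in\{1,-1\}$. Changing only the leaves and weights of $\mathcal C_0$ gives, in time $O((k+1)|\mathcal C_0|)$, a circuit for*
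$$p(s)\prod_{i=1}^k p(q_i)^{\varepsilon_i}.$$

The case $k=1$, $\varepsilon_1=-1$ is the conditioning operation COND. Both results are proved in Appendix A.

## 4 Where T-ID Can Condition

We first restate T-ID. A call has an outcome set $Y$, an intervention set $X$, a current circuit and a current graph $H$, initially $\mathcal C_0$ and $G$. Let $R$ be the set of vertices of $H$ outside $X$. The call executes the first applicable step.

1. If $X=\emptyset$, integrate out $R\setminus Y$ and return.
2. If $H$ has non-ancestors of $Y$, integrate them out, delete them from $H$ and $X$, and recurse.
3. If some vertices of $R$ have no directed path to $Y$ in $H[R]$, add them to $X$ and recurse.
4. If $H[R]$ has several districts, recurse with each as outcome, intervening on all other vertices. Merge the results that are plain observational conditionals, and rebuild those by COND from the current circuit. Multiply all results, integrate out $R\setminus Y$ and return.
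5. If $H$ is a single district, raise *IdentificationError*.
6. If $R$ is a district of $H$, return $\mathrm{Build}(R)$ with $R\setminus Y$ integrated out.
7. Otherwise $R\subsetneq C$ for a district $C$ of $H$. Recurse with intervention $X\cap C$, circuit $\mathrm{Build}(C)$ and graph $H[C]$.

**Factors.** A factor $(N\mid D)$ has *head* $N$ and scope $N\cup D$. $\mathrm{Build}(C)$ starts from the factors $(v\mid\pi(v))$, $v\in C$, computed in $H$. It merges them as long as possible, obtains each remaining factor by COND from the current circuit, and multiplies them.

A *merge* replaces $(N_1\mid D_1)$ and $(N_2\mid D_2)$ by $(N_1\cup N_2\mid D)$, where $D=(D_1\cup D_2)\setminus(N_1\cup N_2)$. It is allowed when $N_2\cap D_1=\emptyset$ and
$$N_1\perp D\setminus D_1\mid D_1,\qquad N_2\perp (D\cup N_1)\setminus D_2\mid D_2. \tag{1}$$

**Lists.** Each circuit carries a list of subsets of its scope, initially $\mathcal D_0$. Marginalization deletes the sets that meet the removed variables. COND for $(N\mid D)$ marginalizes to $N\cup D$ and passes on the remaining list. It is *admitted* if $D$ is empty or listed. A product with shared scope $A$ takes $Q_1,Q_2$ from its operands' lists and lists
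$$Q_1\ \text{ if } Q_1=Q_2\subseteq A,\qquad\quad Q_1\cup Q_2\ \text{ if } A\subseteq Q_1\cap Q_2. \tag{2}$$
Each circuit also carries an exponent $K$, initially $1$. Only products change it. They take the maximum of the two exponents if (2) yields a set containing $A$, and the sum otherwise.

**Conventions.** We fix three points in the source's pseudocode.

- **(C1)** Variables of the current circuit that lie outside $H$, its *context*, are added to every conditioning set. COND would otherwise integrate them out.
- **(C2)** A COND that is not admitted raises *TractabilityError* only once identification has succeeded. This matches the three outcomes in the source's Section 6.
- **(C3)** Build multiplies its factors one at a time, starting from one of largest scope. All other choices of order are arbitrary.

The next lemma concerns the factors before any context is added.

**Lemma 5 (Merged factors).** *Let $C$ be a district of $H$ and let $E=\mathrm{pa}_H(C)\setminus C$. Throughout the merging in $\mathrm{Build}(C)$:*

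1. *the heads partition $C$, every scope lies in $C\cup E$, and some scope equals $C\cup E$;*
2. *no head vertex of a factor is an ancestor in $H$ of a conditioning vertex of that factor.*

**Proposition 6 (No conditioning of products).** *In a run without IdentificationError, no COND below a step 7 in the recursion tree is admitted. Hence a successful run conditions only marginals of $\mathcal C_0$.*

The reason is that step 7 is always followed by integrating out an ancestor $w$ of a context variable $e$. Every listed set that contains $e$ also contains $w$ and is therefore deleted, yet every later conditional needs $e$. Appendix B gives both proofs.

## 5 Guarantees

Let $\mathcal R$ be the family of nonempty conditioning sets that the recursion requests, the source's RequiredDeterminisms.

**Theorem 7 (Soundness and completeness).** *T-ID has the following properties.*

**(a) Identification.** *It raises IdentificationError exactly when the query is not identifiable, and then a hedge exists.*

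**(b) Soundness.** *If it returns a composition, evaluating that composition on $\mathcal C_0$ gives exactly $p(y\mid\mathrm{do}(x))$.*

**(c) Completeness.** *If $\mathcal R\not\subseteq\mathcal D_0$, then every composition that obtains each requested factor by COND from the circuit of its call contains a COND that is not admitted, however its products are ordered or bracketed. Moreover, T-ID returns if and only if the query is identifiable, $\mathcal R\subseteq\mathcal D_0$, and no step 6 or 7 lies below a step 7.*

**(d) Complexity.** *A circuit for the returned composition can be built in time $O(|\mathcal C_0|^{K^+})$. Here $K^+$ is computed like $K$, except that exponents are always added in the product of step 4.*

Parts (a), (b) and the first sentence of (c) are the source's Proposition 33, Theorem 35 and Proposition 36. As there, completeness is relative to the operator calculus, in which COND is available only when admitted. The second sentence of (c) is new. Appendix C proves the theorem.

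The source's Theorem 37 asserts (d) with $K$ in place of $K^+$. This fails in its cost model, where evaluation builds the output circuit.

**Proposition 8 (The exponent $K$ is too small).** *There are a fixed graph and query, and positive base circuits of size $O(n^2)$, such that T-ID returns $K=1$, but every smooth decomposable circuit for the output with non-negative weights, binary products and univariate leaves has at least $n^3$ nodes.*

Convention (C3) matters for soundness only when a step 6 or 7 lies below a step 7, which does not happen for backdoor or frontdoor adjustment. In general some such convention is needed.

**Proposition 9 (The order cannot be arbitrary).** *Without (C3), there are an input and orders of merging and multiplication for which T-ID returns, but applies COND to a circuit that is not weakly deterministic on the conditioning set. Reweighting that circuit anyway gives a wrong answer.*

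Both examples are in Appendix D.

## 6 Limitations and Conclusion

Three limitations remain. First, a failed check does not prove hardness. For $X\to Y$, the circuit $\frac12f(x)g(y)+\frac12f'(x)g(y)$ with distinct positive densities $f,f'$ fails the check, although its marginal $g$ is the answer. Second, and contrary to a remark in the source, supplying all of $\mathcal R$ does not guarantee success. The query $p(y\mid\mathrm{do}(x))$ on the napkin graph $W\to Z\to X\to Y$, $X\leftrightarrow W\leftrightarrow Y$ executes steps 3, 7, 2, 6, so T-ID rejects it for every base circuit. Third, $K^+$ need not be optimal. For example, when $Z$ and $X\cup Z$ lie in $\mathcal D_0$, Proposition 4 builds the backdoor integrand $p(x,y,z)\,p(z)/p(x,z)$ in linear time.

The soundness of T-ID thus rests on two facts: weak determinism lets the base circuit be conditioned by reweighting, and a successful run conditions nothing else.

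## A Circuit Operation Proofs

*Proof of Lemma 3.* An integral passes through sums by linearity and through products by Tonelli's theorem, so it suffices to integrate the leaves.

For the product, create a node for $p_\alpha p_{\alpha'}$ whenever $\alpha\in\mathcal C$ and $\alpha'\in\mathcal C'$ sit at the same vtree node. If $\alpha$ is a sum, distribute over its children. Otherwise, if $\alpha'$ is a sum, distribute over its children. If both are products, pair their left children and their right children. If both are leaves, multiply them. Each pair has at most $\deg\alpha+\deg\alpha'$ children, which gives the bound. □

*Proof of Proposition 4.* For each node $\alpha$, let
$$f_\alpha=p_\alpha(s)\prod_i p_\alpha(q_i)^{\varepsilon_i}$$
where $p_\alpha(s)>0$, and let $f_\alpha=0$ elsewhere. This is well defined because $Q_i\subseteq S$, so $p_\alpha(s)>0$ implies $p_\alpha(q_i)>0$. Put $f_\alpha$ at each leaf. At a product with children $\beta,\gamma$, all marginals factorize, so $f_\alpha=f_\beta f_\gamma$.

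At a sum, let $W_{i\beta}>0$ be the total weight of the children whose $Q_i$-marginal equals that of $\beta$. (If $Q_i$ misses the scope, all these marginals are $1$.) Wherever $p_\beta(s)>0$, the remaining children vanish at $q_i$, so $p_\alpha(q_i)=W_{i\beta}\,p_\beta(q_i)$. Expanding $p_\alpha(s)=\sum_\beta w_\beta p_\beta(s)$ and substituting in each nonzero term gives
$$f_\alpha=\sum_\beta\Big(w_\beta\prod_iW_{i\beta}^{\varepsilon_i}\Big)f_\beta .$$
With the bracketed constants as weights, every node computes $f_\alpha$, and the root gives the claim. □

## B Proofs About the Recursion

We use two observations. The first is immediate from (2).

**(O1)** A set $Q$ listed by a product either contains the shared scope or is contained in it. Its intersection with each operand's scope is on that operand's list.

For the second, call a call *settled* if $H[R]$ is one district and all its vertices have directed paths to $Y$ in $H[R]$. Steps 3 and 4 do not apply to a settled call, and steps 2 and 7 leave its $H[R]$ unchanged. The children of step 4 are settled, and so is any call that executes step 7. This gives:

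**(O2)** Steps 3 and 4 never occur below a step 4 or a step 7.

*Proof of Lemma 5.* Initially the factor of $v$ has scope $T_v\cup\mathrm{pa}(T_v)\subseteq C\cup E$. For the last vertex of $C$ we have $T_v=C$, so equality holds. A merge takes unions of heads and of scopes, which preserves claim 1.

Claim 2 holds initially because $\pi(v)$ consists of predecessors. Suppose that after a merge some $u\in N_i$ has a directed path to some $d\in D$. By induction this path avoids $D_i$. So $d\in D\setminus D_i$ and the path is open given $D_i$, contradicting (1). □

*Proof of Proposition 6.* Consider the first step 7 on a branch, with graph $H$, district $C$ and $E=\mathrm{pa}_H(C)\setminus C$. There is no context yet.

The next call cannot execute step 1, since $R\ne C$, nor step 3 or 4, by (O2). Its graph is a single district, so it avoids step 5 only by executing step 2. Let $w\in C$ be a vertex that it removes.

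Step 2 did not apply in $H$, so $w$ has a directed path in $H$ to $Y\subseteq C$. This path leaves $C$, because $w$ is not an ancestor of $Y$ in $H[C]$. Its last vertex outside $C$ is some $e\in E$. Let $F$ be the factor with $w$ in its head. By Lemma 5,
$$w\in\phi(F),\qquad e\notin\phi(F).$$

By (C3) and Lemma 5, the running product has scope $C\cup E$ from the start. By (O1), its list can therefore only shrink. The factor $F$ is not the first, and it enters with shared scope $\phi(F)$. So each set on the final list either lies in $\phi(F)$ and omits $e$, or contains $\phi(F)$ and hence $w$.

Once $w$ is integrated out, no listed set contains $e$. This stays true further down, since the rules only keep sets, delete them or take unions. By (C1), every conditioning set further down contains $e$, so none is admitted.

Finally, in a call that is not below a step 7, the current circuit is a marginal of $\mathcal C_0$. □

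## C Proof of the Guarantees

*Proof of Theorem 7.* **(a)** By (C2), T-ID executes the same steps as ID. Apply (F3).

**(b)** By Proposition 6, every factor is formed in a call that is not below a step 7. There $H$ is an ancestral subgraph of $G$ and the circuit is the corresponding marginal of $\mathcal C_0$. So (F1) and (F2) show that $p(v\mid\pi(v))$ is the factor used by ID. By (F1) and (1), merging preserves the product:
$$p(n_1\mid d_1)\,p(n_2\mid d_2)=p(n_1\mid d)\,p(n_2\mid d,n_1)=p(n_1,n_2\mid d).$$
By (F3), the returned formula equals $p(y\mid\mathrm{do}(x))$. Each COND acts on a marginal of $\mathcal C_0$ with a conditioning set that is empty or in $\mathcal D_0$, so it is exact by Proposition 4. All other operations are exact by Lemma 3.

**(c)** We claim that the list of every call's circuit is a subfamily of $\mathcal D_0$, for any order and bracketing of the products. Marginalization and COND only delete sets. In Build, Lemma 5 gives a factor whose scope, with the context added, is that of the whole product. Applying (O1) along the multiplications that involve this factor shows that any set listed for the product is listed for the factor. The claim follows by induction down the recursion. Hence a request for a set in $\mathcal R\setminus\mathcal D_0$ is not admitted.

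The three conditions for returning are necessary by (a), by this claim and by Proposition 6. Conversely, if they hold, then by (O2) every COND acts on a marginal of $\mathcal C_0$. Its conditioning set, if nonempty, lies in $\mathcal D_0$ and meets no removed variable, so it is admitted.

**(d)** By (O2), step 4 occurs at most once. By Proposition 6, each of its operands, or the whole output if it does not occur, is a marginal of a product of conditionals of $p$. This product has one factor or comes from one Build, so its first factor has a scope $S$ containing all the others. Let $K$ be its exponent.

If a later factor $(N\mid D)$ is charged the maximum, (O1) puts $N\cup D$ on that factor's list, hence in $\mathcal D_0$. Also $D$ is empty or in $\mathcal D_0$, and the factor equals $p(n,d)\,p(d)^{-1}$. So Proposition 4 builds the product of the first factor and all such factors as one circuit of size $O(|\mathcal C_0|)$.

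Exactly $K-1$ factors remain, and Lemma 3 multiplies them in within time $O(|\mathcal C_0|^K)$. At step 4, Lemma 3 adds the exponents of the operands. □

## D Counterexamples

*Proof of Proposition 8.* Take the edges $Y_0\to X$, $X\to Y_1$, $X\to Y_2$ and $Y_1\leftrightarrow Y_2$. Add two roots $Z=\{Z_1,Z_2\}$ that are parents of the other four vertices. The query is $p(y_0,y_1,y_2\mid\mathrm{do}(z,x))$.

*The circuit.* Let $Z_i\in\{1,\dots,n\}$, $X\in\{0,1\}$ and $Y_i\in\{1,\dots,n\}^2\cup\{*\}$. With brackets for indicators, put
$$L^i_k=\frac1n\sum_{a}[Z_i=a]\,[Y_i=(a,k)]$$
and
$$\begin{aligned}
p={}&\tfrac12[X=0]\;\frac1{n^2}\sum_{a,b}[Y_0=(a,b)]\,[Z_1=a][Y_1=*]\,[Z_2=b][Y_2=*]\\
&+\tfrac12[X=1]\,[Y_0=*]\;\frac1n\sum_kL^1_kL^2_k .
\end{aligned}$$
This is a circuit of size $O(n^2)$ on the vtree $(X,(Y_0,((Z_1,Y_1),(Z_2,Y_2))))$.

It is weakly deterministic for both $Z$ and $Z\cup\{X\}$. The root's children have uniform $Z$-marginals and different values of $X$. The children of the sum over $k$ have uniform $Z$-marginals. The children of every other sum have disjoint $Z$-supports.

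Moreover $Z_1$ and $Z_2$ are independent, and $Y_0$ is independent of $(Y_1,Y_2)$ given $Z$ and $X$. So $p$ arises from a model with this graph.

*The run.* Step 4 returns
$$f=p(y_0\mid z)\,p(y_1,y_2\mid z,x).$$
The edge $Y_0\to X$ prevents a merge. The shared scope $Z$ is on both lists, so $K=1$.

*The lower bound.* In any circuit for $f$ of the stated kind, set $X=1$, sum out $Z$ and set the $Y_0$-leaves to zero at $*$. This changes only leaves. The resulting support is
$$\Gamma=\{((a,b),(a,k),(b,k))\}.$$
It has $n^3$ points, and any two coordinates of a point determine the third.

For $t\in\Gamma$, descend from the root through both children of each product and one positively contributing child of each sum. Each $Y_i$ occurs in exactly one leaf of this tree. So the tree contains a product $\beta\times\gamma$ in which $\beta$ depends on exactly one variable $Y_i$ and $\gamma$ on exactly one variable $Y_j$. Assign this node to $t$.

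If $t'$ receives the same node, then $p_\beta(t'_i)>0$. Replacing $t_i$ by $t'_i$ in $t$ thus keeps the circuit positive, which forces $t'_i=t_i$. Likewise $t'_j=t_j$, so $t'=t$. Hence there are at least $n^3$ nodes.

*Positivity.* Mix each $Y_i$-leaf of the base circuit with the uniform density, at weight $\delta>0$. This makes $p$ positive and preserves the determinisms and independences above. The outputs $f_\delta$ have constant total mass and tend to $f$ as $\delta\to0$. Circuits with fewer than $n^3$ nodes have finitely many shapes, and once their nodes are rescaled to mass one their parameters range over compact sets. If such circuits computed $f_\delta$ for arbitrarily small $\delta$, a limit would compute $f$. So the bound holds for all small $\delta$. □

*Proof of Proposition 9.* Start from the napkin graph $W\to Z\to X\to Y$, $X\leftrightarrow W\leftrightarrow Y$. Add vertices $T,I,J$ with $X\to T$, $Z\to T$ and $I\to J$. Give each of $T,I,J$ both a directed and a bidirected edge to $Y$. Use the order $W,Z,X,T,I,J,Y$ and the query $p(y\mid\mathrm{do}(w,z,x))$.

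*The circuit.* Let $W,T,I,J,Y$ be independent fair bits. Let $Z$ and $X$ be independent noisy copies of $W$, each correct with probability $3/4$. Take
$$\mathcal C_0=\sum_{z'}\tfrac12[Z=z']\,\tau_{z'},$$
where $\tau_{z'}$ writes $p(\cdot\mid z')$ as one weighted sum of products of indicators. This circuit is weakly deterministic for $\emptyset$ and for every set containing $Z$. Let these sets form $\mathcal D_0$.

*The run.* The first call executes step 7 with $C=V\setminus\{Z\}$. Merge the factors of $I$ and $T$, then those of $J$ and $X$. This leaves
$$(W\mid\emptyset),\quad (T,I\mid X,Z),\quad (X,J\mid W,Z,I),\quad (Y\mid V\setminus\{Y\}).$$
The middle two cannot merge, since each head meets the other's conditioning set. Any other merge would contradict claim 2 of Lemma 5.

Multiply in the displayed order. The set $\{X,Z\}$ is listed by the second case of (2) in the first product, and by the first case in the other two. Step 2 then removes $W$. At step 6 the factors merge into $(T,I,J,Y\mid X)$. With context $Z$, its conditioning set is $\{X,Z\}$, so it is admitted and T-ID returns.

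*The failure.* Under the construction of Lemma 3, the circuit being conditioned has a root sum with one child for each $z'$. The $\{X,Z\}$-marginal of that child is
$$\sum_w p(w\mid z')\,p(x\mid w,z)=\begin{cases}5/8,&x=z',\\3/8,&x\ne z'.\end{cases}$$
The two marginals differ and are positive everywhere, so weak determinism fails.

Suppose we nevertheless condition the leaves and normalize the weights within groups of equal marginals. By induction from the leaves, each node then has mass at least one over the head variables wherever its marginal was positive. The root has two groups that are positive everywhere. So the returned function has mass at least two over $Y$ and is not a density. □
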